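# OPTIMIZATION OF LINEAR DYNAMICAL SYSTEMS WITH A PASSIVE TARGET

Claude

*Autonomous unpublished manuscript*

Suppose that a linear system with one input is fitted to a target on a finite interval by minimizing an integral of squares. We ask whether a local method can stop at a wrong answer. We assume that the whole state is compared, that all entries of the system matrix are free, and that the target is the exact response of a system of the same order which is passive in the norm measuring the error. Then, for every input and every length of the interval, each local minimizer without eigenvalues in the open right half-plane has zero error. The proof uses a descent path obtained by spectral factorization. For an asymptotically stable controllable target with a known a priori bound, it yields a penalized Gauss–Newton trust region method that converges to the target from every asymptotically stable starting model, with a quadratic final rate. For unweighted free oscillations of a lossless target with unknown initial state, a false minimizer must have a pair of real eigenvalues $\pm a$. Examples show that such minimizers exist and that passivity cannot be replaced by stability.

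## 1. INTRODUCTION

We study the objective function

$$F=\frac12\int_0^T w(t)\,(y(t)-z(t))^{\mathrm T}W(y(t)-z(t))\,\mathrm dt, \tag{1a}$$

in which the model $y$ and the target $z$ take values in $\mathbb R^n$ and solve

$$\frac{\mathrm dy}{\mathrm dt}=Ay+b\,v(t),\qquad y(0)=\alpha b, \tag{1b}$$

$$\frac{\mathrm dz}{\mathrm dt}=A_*z+b_*v(t),\qquad z(0)=\alpha b_*. \tag{1c}$$

The number $\alpha$ and the scalar input $v\in L^2(0,T)$ are given. The choice $\alpha=1$, $v=0$ describes free motion from the initial state $b$, and $\alpha=0$ describes forced motion from rest. All entries of $A$ are variables. The vector $b$ is either a variable too (the *free variant*) or equal to $b_*$ (the *prescribed variant*). Unless stated otherwise, our results hold for both variants under the following assumptions.

**(A1)** The matrix $W$ is symmetric positive definite, and $A_*^{\mathrm T}W+WA_*$ is negative semidefinite.

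**(A2)** The function $w$ is continuous, positive and nonincreasing on $[0,T]$.

**(A3)** The excitation is nontrivial, that is, $(\alpha,v)\ne(0,0)$.

Assumption (A1) is what we mean by a *passive* target: the energy $z^{\mathrm T}Wz/2$ cannot grow without an input. It holds, for example, for an RLC network whose state consists of the inductor currents and capacitor voltages, with the inductances and capacitances on the diagonal of $W$. The model need not be passive.

Lukšan and Vlček [9] developed a Gauss–Newton trust region method for integrals of squares, naming electrical networks and mechanical systems as applications. Their global theorem gives $\liminf\|\nabla F\|=0$ along the iterates, while their superlinear convergence theorem assumes $F\to0$. Their first test problem fits the whole state of a linear system on $[0,1]$, and its target happens to satisfy (A1). This suggests a question. Does passivity of the target close the gap between the two theorems, by excluding local minimizers with $F>0$?

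One would expect a negative answer, since fitting the frequency of an oscillator is a standard example of a problem with many local minima. We show that the answer is positive among stable models. Call a matrix or polynomial *stable* if its eigenvalues or roots lie in $\operatorname{Re}\lambda<0$, and *weakly stable* if they lie in $\operatorname{Re}\lambda\le0$. Under (A1)–(A3) we prove the following.

- Every weakly stable local minimizer has $F=0$, and so does every stable controllable stationary point.
- Reflecting unstable poles into the left half-plane, followed by a linear refit, never increases $F$.
- For a stable controllable target, the method of [9], applied to the coefficients of the transfer function with a penalty based on an a priori bound, converges to the target from every stable starting point.

For free oscillations of a lossless target we also obtain a result that covers unstable models.

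Earlier uniqueness theorems restrict the input or the distance from the target. The classical ones concern white excitation and an infinite record; see Åström and Söderström [1], Söderström and Stoica [13], and, for matrix $H_2$ approximation, Baratchart and Olivi [2]. With a scalar output and a coloured input, false minima occur [12]. They are excluded in the region where the quotient of the true and the model denominators is positive real. This condition underlies the shaping of the criterion in [3] and the analysis of Hardt, Ma and Recht [5], who relax it by raising the order of the model. A recent asymptotic result [11] treats the case where only a Kalman gain is unknown. Hayes, Saitis and Fazekas [6] observed experimentally that a free damping helps gradient descent to find frequencies, and left the study of local minima open.

To our knowledge, no earlier theorem covers all stable models of the true order for an arbitrary input on a finite interval. The price is that we compare the whole state in an energy norm, which the results just cited do not require.

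Section 2 constructs the descent path. Section 3 contains the theorems on minimizers and on convergence. Section 4 discusses perturbed data and the scope of the results, and Section 5 gives examples. After the substitution $y\mapsto W^{1/2}y$ we may and do assume $W=I$. We write $|\cdot|$ for the Euclidean norm and

$$\langle f_1,f_2\rangle=\int_0^Tw f_1^{\mathrm T}f_2\,\mathrm dt,\qquad \|f\|^2=\langle f,f\rangle,\qquad r=y-z,$$

so that $F=\|r\|^2/2$. For a rational function $\phi$ we put $\phi^\#(\lambda)=\phi(-\lambda)$ and $\|\phi\|_\infty=\sup_{\omega\in\mathbb R}|\phi(\mathrm i\omega)|$. All polynomials and rational functions have real coefficients.

## 2. CONSTRUCTION OF A DESCENT PATH

**(a) Parametrization by transfer functions:**

Let $\phi$ be a proper rational function and let $k$ be the inverse Laplace transform of $\phi-\phi(\infty)$. Define

$$(\phi(D)f)(t)=\phi(\infty)f(t)+\int_0^tk(t-s)f(s)\,\mathrm ds .$$

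Products of functions correspond to products of these operators. If $\phi$ is strictly proper, we also apply it to the excitation $\mu=\alpha\delta+v$, where $\delta$ is the unit impulse, by $\phi(D)\mu=\alpha k+k*v$. Then $y=H(D)\mu$, where

$$H(\lambda)=(\lambda I-A)^{-1}b=\frac{N(\lambda)}{q(\lambda)},\qquad q(\lambda)=\det(\lambda I-A).$$

The symbols $H_*$, $N_*$, $q_*$ refer to the target. By (A1), $q_*$ is weakly stable.

Let $X$ be the affine space of all pairs $x=(q,N)$, where $q$ is monic of degree $n$ and $N$ is an $\mathbb R^n$-valued polynomial of degree at most $n-1$. In the prescribed variant we require the coefficient of $\lambda^{n-1}$ in $N$ to be $b_*$. The formula $y=(N/q)(D)\mu$ defines $F$ as a real analytic function on $X$. We call $x$ stable or weakly stable if $q$ is.

Write $N=C(1,\lambda,\dots,\lambda^{n-1})^{\mathrm T}$, and let $A_q$ be the companion matrix with $(\lambda I-A_q)^{-1}e_n=(1,\lambda,\dots,\lambda^{n-1})^{\mathrm T}/q$. The formulas

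$$A=CA_qC^{-1},\qquad b=Ce_n \tag{2}$$

define a diffeomorphism between the open set $\det C\neq0$ in $X$ and the set of controllable pairs $(A,b)$. This is the controller canonical form [7].

If $\dot y$ is the derivative of $y$ in a direction $d$, then the gradient $g$ and the Gauss–Newton matrix $B$ of [9] are given by

$$g^{\mathrm T}d=\langle r,\dot y\rangle,\qquad d^{\mathrm T}Bd=\|\dot y\|^2 .$$

**Lemma 2.1.** If $\phi\neq0$ is strictly proper, then $\phi(D)\mu$ does not vanish identically on $[0,T]$.

P r o o f. Write $\phi=\lambda^{-j}\kappa$, where $j\ge1$ and both $\kappa$ and $1/\kappa$ are proper. Suppose that $\phi(D)\mu=0$. Applying $(1/\kappa)(D)$ and differentiating $j-1$ times gives $\alpha+\int_0^tv=0$ for all $t$, which contradicts (A3). □

Consequently $F(q,\cdot)$ is a strictly convex quadratic function. Its minimizer $N[q]$ depends continuously on $q$. We put $\Phi(q)=F(q,N[q])$.

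**(b) Two ways of applying a filter:**

A stable filter can act on the time variable, through $D$, or on the state, through $-A_*$. The same bounds hold for both actions.

**Lemma 2.2.** Let $\phi$ be a proper rational function without poles in $\operatorname{Re}\lambda\ge0$. Let $L$ denote either $\phi(D)$ or multiplication by $\phi(-A_*)$, and let $f\in L^2((0,T);\mathbb R^n)$.

(i) We have $\|Lf\|\le\|\phi\|_\infty\|f\|$.

(ii) If $\operatorname{Re}\phi(\mathrm i\omega)\ge c$ for all $\omega$, then $\langle f,Lf\rangle\ge c\|f\|^2$.

(iii) Let $f\ne0$. If $|\phi(\mathrm i\omega)|<1$ almost everywhere, then $\|\phi(D)f\|<\|f\|$. If $\operatorname{Re}\phi(\mathrm i\omega)>0$ almost everywhere, then $\langle f,\phi(D)f\rangle>0$.

P r o o f. Let $\hat f_t$ be the Fourier transform of the restriction of $f$ to $[0,t]$. Causality and Parseval's identity give

$$\int_0^t|\phi(D)f|^2\le\frac1{2\pi}\int|\phi(\mathrm i\omega)|^2|\hat f_t|^2\,\mathrm d\omega,\qquad \int_0^tf^{\mathrm T}\phi(D)f=\frac1{2\pi}\int\operatorname{Re}\phi(\mathrm i\omega)\,|\hat f_t|^2\,\mathrm d\omega .$$

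By (A2), there is a nonnegative measure $\nu$ on $[0,T]$ with $\nu([s,T])=w(s)$. It has an atom $w(T)>0$ at $T$. Integrating both relations against $\nu(\mathrm dt)$ proves all assertions on $\phi(D)$, and the atom gives the strict inequalities.

By (A1), $|(I+A_*)\xi|\le|(I-A_*)\xi|$ for all $\xi$. Hence $S=(I+A_*)(I-A_*)^{-1}$ is a contraction, and $-A_*=(I-S)(I+S)^{-1}$. Von Neumann's inequality [14] states that $\|\psi(S)\|\le\max_{|\zeta|=1}|\psi(\zeta)|$ for every rational $\psi$ without poles in the closed unit disc. The choice $\psi(\zeta)=\phi((1-\zeta)/(1+\zeta))$ proves (i).

Under the hypothesis of (ii), the maximum principle gives $\operatorname{Re}\phi\ge c$ in the whole right half-plane. Thus (i) applies to $1/(1+\varepsilon(\phi-c))$ for $\varepsilon>0$ and gives $|\xi|\le|\xi+\varepsilon(\phi(-A_*)-cI)\xi|$. Squaring and letting $\varepsilon\to0$ proves (ii). □

**(c) The path:**

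Fix any $x=(q,N)\in X$. For $0\le\theta\le1$, let $q_\theta$ be the weakly stable monic polynomial determined by

$$q_\theta q_\theta^\#=(1-\theta)\,qq^\#+\theta\,q_*q_*^\#. \tag{3}$$

The right side is even and nonnegative on the imaginary axis. Therefore $q_\theta$ exists and is unique: it takes the roots in the open left half-plane and half of each root on the axis. It depends continuously on $\theta$, and $q_1=q_*$. The polynomial $q_0$ is obtained from $q$ by changing the signs of the roots with positive real part. In particular, $q_0=q$ if $q$ is weakly stable. Families of the form (3) are known in linear-quadratic control as symmetric root loci [7].

Put

$$\phi_\theta=\sqrt{1-\theta}\,\frac q{q_\theta},\qquad\psi_\theta=\sqrt\theta\,\frac{q_*}{q_\theta}.$$

By (3), $|\phi_\theta|^2+|\psi_\theta|^2=1$ on the imaginary axis. After cancellation, neither function has a pole in $\operatorname{Re}\lambda\ge0$. We apply $\phi_\theta$ to the error twice, once in each of the two ways:

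$$H_\theta(\lambda)=H_*(\lambda)+\phi_\theta(\lambda)\,\phi_\theta(-A_*)\,\bigl(H(\lambda)-H_*(\lambda)\bigr). \tag{4}$$

This appears to raise the order of the model. The next lemma shows that it does not.

**Lemma 2.3.** We have $H_\theta=N_\theta/q_\theta$ for some $x_\theta=(q_\theta,N_\theta)\in X$. The residual of $x_\theta$ is

$$r_\theta=\phi_\theta(-A_*)\,\phi_\theta(D)\,r. \tag{5}$$

P r o o f. Dividing (3) by $q_\theta^\#$ gives

$$q_\theta=\sqrt{1-\theta}\,\phi_\theta^\#\,q+\sqrt\theta\,\psi_\theta^\#\,q_* .$$

The functions $\phi^\#_\theta$ and $\psi^\#_\theta$ have no poles on the spectrum of $A_*$, and $q_*(A_*)=0$ by the Cayley–Hamilton theorem. Hence

$$q_\theta(A_*)=\Gamma_\theta\,q(A_*),\qquad\text{where}\quad\Gamma_\theta=\sqrt{1-\theta}\,\phi_\theta(-A_*). \tag{6}$$

For a monic polynomial $p$ of degree $n$, define

$$R_p(\lambda)=(p(\lambda)I-p(A_*))(\lambda I-A_*)^{-1}b_* .$$

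This is a polynomial of degree at most $n-1$ whose coefficient of $\lambda^{n-1}$ is $b_*$. Using (4) and then (6), we obtain

$$q_\theta H_\theta=\Gamma_\theta N+\bigl(q_\theta(\lambda)I-q(\lambda)\Gamma_\theta\bigr)H_*=R_{q_\theta}+\Gamma_\theta(N-R_q). \tag{7}$$

The right side is the required polynomial $N_\theta$. If the coefficient of $\lambda^{n-1}$ in $N$ is $b_*$, the same is true of $N_\theta$. Applying (4) to $\mu$ gives (5). □

Note that the path does not depend on $\alpha$, $v$, $w$ or $T$.

## 3. CONVERGENCE PROPERTIES

For a given $q$, denote

$$\tau=\inf\bigl\{|q_*(\mathrm i\omega)/q(\mathrm i\omega)|^2:\ \omega\in\mathbb R,\ q(\mathrm i\omega)\neq0\bigr\}.$$

This number is positive whenever the target is stable.

**Theorem 3.1.** Let (A1)–(A3) hold and let $x\in X$. Then

$$F(x_\theta)\le\left(\frac{1-\theta}{1-\theta+\theta\tau}\right)^2F(x),\qquad0\le\theta<1. \tag{8}$$

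If $F(x)>0$, then $F(x_\theta)<F(x)$ for $0<\theta\le1$. Consequently $\Phi(q_0)\le\Phi(q)$, and the continuous function $\theta\mapsto\Phi(q_\theta)$ decreases strictly until it reaches zero.

P r o o f. By (3), $\|\phi_\theta\|_\infty^2\le(1-\theta)/(1-\theta+\theta\tau)$. Formula (5) and Lemma 2.2(i) give $\|r_\theta\|\le\|\phi_\theta\|_\infty^2\|r\|$, which is (8). For $\theta>0$ we have $|\phi_\theta(\mathrm i\omega)|<1$ except at finitely many points, so Lemma 2.2(iii) gives the strict inequality.

Taking $N=N[q]$, we get $\Phi(q_\theta)\le\Phi(q)$, with strict inequality if $\theta>0$ and $\Phi(q)>0$. For $\theta<\theta'$, the polynomial $q_{\theta'}$ lies on the path starting from $q_\theta$, with parameter $(\theta'-\theta)/(1-\theta)$. This proves the monotonicity. Finally, $\Phi(q_1)=0$. □

**Theorem 3.2.** Let (A1)–(A3) hold and let $x\in X$ be stable with $F(x)>0$. Then $d=\mathrm dx_\theta/\mathrm d\theta|_{\theta=0}$ exists and

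$$g^{\mathrm T}d<0,\qquad g^{\mathrm T}d\le-2\tau F(x),\qquad d^{\mathrm T}Bd\le8\|h\|_\infty^2F(x), \tag{9}$$

where $h$ is a rational function, defined below, that depends only on $q$ and $q_*$. In particular, neither a stable point of $X$ nor a stable controllable pair $(A,b)$ can be stationary unless $F=0$.

P r o o f. The polynomials $q$ and $q^\#$ are coprime. Hence the map $p\mapsto pq^\#+qp^\#$ is injective on polynomials of degree less than $n$. By a count of dimensions, it maps them onto the even polynomials of degree less than $2n$. The implicit function theorem shows that $q_\theta$ is stable and smooth in $\theta$ near zero. By (6) and (7), $x_\theta$ is smooth as well, and it starts at $x$.

Let $\dot q$ be the derivative of $q_\theta$ at zero and put $h=1/2+\dot q/q$. The derivative of $\phi_\theta$ at zero is $-h$. Differentiating (3) and dividing by $qq^\#$ gives

$$2\operatorname{Re}h(\mathrm i\omega)=\left|\frac{q_*(\mathrm i\omega)}{q(\mathrm i\omega)}\right|^2. \tag{10}$$

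Differentiating (5) gives

$$\dot y=-h(D)r-h(-A_*)r. \tag{11}$$

By (10) and Lemma 2.2, we have $\langle r,\dot y\rangle<0$, $\langle r,\dot y\rangle\le-\tau\|r\|^2$ and $\|\dot y\|\le2\|h\|_\infty\|r\|$. These are the inequalities (9). The assertion on $(A,b)$ follows from (2). □

Formula (10) explains the gain over the positive real condition. Along the straight segment from $x$ to the target, used in [5], one has $\dot y=-(q_*/q)(D)r$, and the real part of $q_*/q$ may be negative. Our path replaces this quotient by a function whose real part is automatically nonnegative. Passivity controls the second term of (11), which is needed to preserve the order.

Uncontrollable pairs require a separate argument, since (2) does not apply to them.

**Lemma 3.1.** If an uncontrollable pair $(A,b)$ is a local minimizer of $F$, then $F=0$.

P r o o f. Let $V\ne\mathbb R^n$ be the span of $b,Ab,A^2b,\dots$, and let $\mathcal M$ be the affine space of matrices that agree with $A$ on $V$. All pairs $(A',b)$ with $A'\in\mathcal M$ have the same transfer function $H$. Those near $(A,b)$ are therefore local minimizers too. By analyticity, the full gradient of $F$ vanishes at $(A',b)$ for every $A'\in\mathcal M$.

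Fix $a\notin V$. For any real $\sigma$, choose $A'\in\mathcal M$ with $A'a=\sigma a$. In the free variant, perturb $b$ in the direction $a$ and put $\gamma=1$. In the prescribed variant we may assume $b\neq0$, since otherwise $F\equiv0$. There we perturb $A'$ in the direction $ab^{\mathrm T}$ and put $\gamma=b^{\mathrm T}H$. In both cases the derivative of the transfer function is $a\gamma(\lambda)/(\lambda-\sigma)$. Hence

$$\int_0^Tw\,(a^{\mathrm T}r)\,(k*\gamma(D)\mu)\,\mathrm dt=0$$

for $k(t)=e^{\sigma t}$. By the Stone–Weierstrass theorem, this holds for every continuous $k$.

The function $a^{\mathrm T}(H-H_*)/\gamma$ is strictly proper. Indeed, in the prescribed variant $H-H_*=O(\lambda^{-2})$ and $\lambda\gamma\to|b|^2$ at infinity. Taking its inverse Laplace transform as $k$ gives $k*\gamma(D)\mu=a^{\mathrm T}r$, so $a^{\mathrm T}r=0$. The vectors $a\notin V$ span $\mathbb R^n$, and thus $r=0$. □

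**Theorem 3.3.** Let (A1)–(A3) hold. Every weakly stable local minimizer of $F$, either on $X$ or in the variables $(A,b)$, has $F=0$. The same is true of every local minimizer of the restriction of $F$ to the weakly stable part of $X$.

P r o o f. A local minimizer $x=(q,N)$ satisfies $N=N[q]$, by convexity in $N$. If $q$ is weakly stable, the weakly stable points $(q_\theta,N[q_\theta])$ tend to $x$ as $\theta\to0$. If $F(x)>0$, they have smaller values by Theorem 3.1, which is a contradiction. For pairs $(A,b)$, use (2) in the controllable case and Lemma 3.1 otherwise. □

For undamped oscillations, the restriction to weakly stable models can almost be removed.

**Theorem 3.4.** Consider the free variant with $\alpha=1$, $v=0$, $w\equiv1$, and let (A1) hold with $A_*^{\mathrm T}W+WA_*=0$. If a local minimizer, on $X$ or in the variables $(A,b)$, has $F>0$, then $q(a)=q(-a)=0$ for some real $a>0$.

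P r o o f. By (2) and Lemma 3.1, it suffices to work on $X$. As $N$ varies, $y$ runs through all vector solutions of $q(\mathrm d/\mathrm dt)y=0$. These form the orthogonal complement of the functions $q(-\mathrm d/\mathrm dt)\varphi$ with $\varphi\in C_c^\infty((0,T);\mathbb R^n)$. Integration by parts and Parseval's identity give

$$2\Phi(q)=\sup_\varphi\left\{2\langle q(A_*)z,\varphi\rangle-\frac1{2\pi}\int|q(\mathrm i\omega)|^2|\hat\varphi(\omega)|^2\,\mathrm d\omega\right\}. \tag{12}$$

Let $p$ be monic with $pp^\#=qq^\#$. Since $A_*^{\mathrm T}=-A_*$, we have $p(A_*)^{\mathrm T}p(A_*)=q(A_*)^{\mathrm T}q(A_*)$. Thus $p(A_*)=Uq(A_*)$ with $U$ orthogonal. The substitution $\varphi\mapsto U\varphi$ in (12) shows that $\Phi(p)=\Phi(q)$.

Suppose that $q$ has no pair of real roots $\pm a\neq0$. For small $\theta$, we modify $q_\theta$ as follows. Let $\sigma$ be a root of $q$ of multiplicity $m$, with $\operatorname{Re}\sigma>0$ and $\operatorname{Im}\sigma\ge0$.

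- If $\sigma$ is real, exactly $m$ roots of $q_\theta$ tend to $-\sigma$. They form a set closed under conjugation, and we change all their signs.
- If $\sigma$ is not real, at least $m$ roots tend to $-\sigma$. We change the signs of $m$ of them and of their conjugates.

Doing this for every such $\sigma$, we obtain real monic polynomials $p_\theta\to q$ with $p_\theta p_\theta^\#=q_\theta q_\theta^\#$. If $\Phi(q)>0$, then

$$\Phi(p_\theta)=\Phi(q_\theta)<\Phi(q)$$

by Theorem 3.1. So $(q,N[q])$ is not a local minimizer. □

We now turn to the Gauss–Newton method and add one assumption.

**(A4)** The matrix $A_*$ is stable and the pair $(A_*,b_*)$ is controllable.

To keep the iterates in a compact set of stable models, we use a penalty that creates no new stationary points. For stable $q$, put

$$J(q)=\int_{-\infty}^\infty\left(\frac{|q(\mathrm i\omega)|^2}{(1+\omega^2)^n}+\frac{(1+\omega^2)^n}{|q(\mathrm i\omega)|^2}\right)\frac{\mathrm d\omega}{1+\omega^2}.$$

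Choose any $M>J(q_*)$. This bound is the only prior information used. Define

$$P=\max(0,J-M)^3,\qquad\widetilde F=F+\tfrac12P^2,\qquad\tilde g=\nabla\widetilde F,\qquad\widetilde B=B+\nabla P\,\nabla P^{\mathrm T},$$

and let $\widetilde F=+\infty$ at points that are not stable. The following scheme is the method of [9], without stopping tolerances, applied to $\widetilde F$.

**Algorithm 3.1.**

*Data:* $0<\beta_1<\beta_2<1<\gamma_1$ and $0<\rho_1<\rho_2<1$.

*Step 1:* Take a stable $x^{(0)}\in X$ and a radius $\Delta^{(0)}>0$. Put $j=0$.

*Step 2:* Evaluate $\tilde g$ and $\widetilde B$ at $x^{(j)}$, and stop if $\tilde g=0$. Otherwise let $d^{(j)}$ minimize $\Psi_j(d)=\tilde g^{\mathrm T}d+\frac12d^{\mathrm T}\widetilde Bd$ subject to $|d|\le\Delta^{(j)}$.

*Step 3:* Put $\rho^{(j)}=(\widetilde F(x^{(j)}+d^{(j)})-\widetilde F(x^{(j)}))/\Psi_j(d^{(j)})$. If $\rho^{(j)}<\rho_1$, take $\Delta^{(j+1)}\in[\beta_1|d^{(j)}|,\beta_2|d^{(j)}|]$. If $\rho^{(j)}>\rho_2$, take $\Delta^{(j+1)}=\max(\Delta^{(j)},\gamma_1|d^{(j)}|)$. Otherwise keep the radius.

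*Step 4:* Put $x^{(j+1)}=x^{(j)}+d^{(j)}$ if $\rho^{(j)}>0$, and $x^{(j+1)}=x^{(j)}$ otherwise. Increase $j$ and return to Step 2.

**Theorem 3.5.** Let (A1)–(A4) hold and let $M>J(q_*)$. For every stable starting point, Algorithm 3.1 either stops at $x_*=(q_*,N_*)$ or converges to it, and in the latter case

$$|x^{(j+1)}-x_*|=O(|x^{(j)}-x_*|^2).$$

P r o o f. First we examine the point $x_*$. By controllability, some linear combination of the components of $N_*$ equals $1$. If $F(x)=0$, Lemma 2.1 gives $Nq_*=N_*q$. Then $q_*$ divides $q$, so $x=x_*$. Similarly, if $d=(\dot q,\dot N)$ satisfies $d^{\mathrm T}B(x_*)d=0$, then $\dot Nq_*=N_*\dot q$. Since $\deg\dot q<n$, this forces $d=0$. Thus $B(x_*)$ is positive definite.

Second, $x_*$ is the only stationary point of $\widetilde F$. At any other stable point, $F$ has a negative derivative along $x_\theta$ by Theorem 3.2. The integrand of $J$ is convex in $|q(\mathrm i\omega)|^2$, so (3) gives

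$$J(q_\theta)\le(1-\theta)J(q)+\theta J(q_*).$$

Hence $P^2$ has a nonpositive derivative along the path.

Third, the level set $\mathcal L=\{\widetilde F\le\widetilde F(x^{(0)})\}$ is compact. On $\mathcal L$ the function $J$ is bounded. Its first term bounds the coefficients of $q$. Its second term and Fatou's lemma exclude limits with a root on the imaginary axis. Lemma 2.1 then bounds $N$.

The rest is the standard trust region argument of Powell [10]. Suppose that the algorithm does not stop and that $|\tilde g(x^{(j)})|\ge\varepsilon>0$ for all $j$. If $K$ bounds the norm of $\widetilde B$ on $\mathcal L$, comparison with a steepest descent step gives

$$-\Psi_j(d^{(j)})\ge\tfrac12\varepsilon\min(\Delta^{(j)},\varepsilon/K). \tag{13}$$

For small steps, $\Psi_j(d)$ differs from the actual change of $\widetilde F$ by $O(|d|^2)$, uniformly on $\mathcal L$. Thus there is $\delta_0>0$ such that $|d^{(j)}|\le\delta_0$ implies $\rho^{(j)}\ge\rho_1$. It follows that $\Delta^{(j)}\ge\min(\Delta^{(0)},\beta_1\delta_0)$ for all $j$. Therefore $\rho^{(j)}\ge\rho_1$ infinitely often. By (13), each such step lowers $\widetilde F$ by a fixed amount, which is impossible.

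So a subsequence tends to a stationary point, which must be $x_*$. By monotonicity $\widetilde F(x^{(j)})\to0$, and by compactness $x^{(j)}\to x_*$.

Near $x_*$ the penalty vanishes and $B$ is uniformly positive definite. Minimality of $d^{(j)}$ gives $-\Psi_j(d^{(j)})\ge\frac12d^{(j)\mathrm T}Bd^{(j)}$, so $d^{(j)}\to0$. The Hessian of $F$ at $x_*$ equals $B(x_*)$, so $\rho^{(j)}\to1$. Eventually the radius is no longer reduced, and $d^{(j)}=-B^{-1}g$. The relation $g(x)=B(x)(x-x_*)+O(|x-x_*|^2)$ gives the stated rate. □

## 4. PRACTICAL CONSIDERATIONS

The estimates in [9] come from Gronwall's inequality and grow exponentially with $T$. The constants in (9) involve neither $T$ nor the input. Minimizing along the direction $d$ shows that, at a stable point, the unconstrained Gauss–Newton model predicts a decrease of at least

$$\frac{\tau^2}{4\|h\|_\infty^2}\,F .$$

With exact data the target could also be found by a linear equation-error fit, so the behaviour of (1a) under perturbations matters. Replace $z$ by $z+\eta$ in (1a), where $\eta\in L^2$ is arbitrary, and keep the notation $r=y-z$. At a stable stationary point in $X$ we have $\langle r-\eta,\dot y\rangle=0$, with $\dot y$ given by (11). Hence $\tau\|r\|^2\le2\|h\|_\infty\|\eta\|\,\|r\|$. For a stable target this gives

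$$\|y-z\|\le\frac{2\|h\|_\infty}{\tau}\,\|\eta\| .$$

The factor depends on $q$ and $q_*$ only, and it is bounded when $q$ ranges over a compact set of stable polynomials.

Reflection of unstable poles is a common device in rational fitting; see for instance [4]. The inequality $\Phi(q_0)\le\Phi(q)$ shows that, under (A1)–(A3), it costs nothing provided that the numerator is refitted.

A target that is not passive can be handled by discounting. Suppose that $A_*^{\mathrm T}W+WA_*-2cW$ is negative semidefinite and that $e^{2ct}w(t)$ is nonincreasing. Multiplying $y$, $z$ and $v$ by $e^{-ct}$ reduces the problem to the one above. Theorem 3.3 then holds with the half-plane $\operatorname{Re}\lambda\le c$.

Our results do not cover a terminal term in (1a), several independent input channels, partial observation of the state, or structural constraints on $A$. They concern exact values of $F$, so errors of numerical integration must be controlled separately, for example by the Runge–Kutta codes of [8] used in [9].

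## 5. EXAMPLES

The following examples are analytic. In all of them $W=I$ and $w\equiv1$.

**Problem A: the first test problem of [9].**

Here $\alpha=1$, $v=0$, $T=1$ and

$$A_*=\begin{pmatrix}-2&1&0\\0&-2&1\\0&0&-2\end{pmatrix},\qquad b_*=\begin{pmatrix}2\\1\\-1\end{pmatrix}.$$

The eigenvalues of $A_*+A_*^{\mathrm T}$ are $-4$ and $-4\pm\sqrt2$, and the pair is controllable. So (A1)–(A4) hold, and Theorems 3.3 and 3.5 apply when all nine entries of $A$ are free. We make no claim about the three-parameter subfamily used in [9].

**Problem B: an undamped oscillator.**

Let $z=(\cos t,\sin t)^{\mathrm T}$, in the setting of Theorem 3.4. If the model is restricted to rotations with frequency $\omega$, then

$$\min_bF=\frac T2\left(1-\frac{\sin^2\vartheta}{\vartheta^2}\right),\qquad\vartheta=\frac{(\omega-1)T}2 .$$

This function has infinitely many false minima. By Theorem 3.3, none of them remains a local minimizer when $A$ is free. Thus imposing the correct physical structure on the model creates false minima.

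The exceptional case of Theorem 3.4 also occurs. Take $q=(\lambda+a)(\lambda-a')$ with $a,a'\in[1/2,2]$. As $T\to\infty$, the Gram matrix of $\sqrt{2a}\,e^{-at}$ and $\sqrt{2a'}\,e^{a'(t-T)}$ tends to the identity. Projecting $z$ on these functions gives

$$2\Phi(q)-T\ \longrightarrow\ -\frac{2a}{1+a^2}-\frac{2a'}{1+a'^2}$$

uniformly on the square. The limit has a strict minimum at $a=a'=1$. Hence, for large $T$, the function $F$ has a local minimizer near $q=\lambda^2-1$, with $F>0$.

If $T$ is a multiple of $2\pi$, the coefficients of $e^{-at}$ and $e^{a'(t-T)}$ in the optimal $y$ tend to $(1,1)^{\mathrm T}$ and $(1,-1)^{\mathrm T}$. They are independent, so the minimizer corresponds to a controllable pair $(A,b)$. Weak stability therefore cannot be omitted from Theorem 3.3.

**Problem C: a stable target that is not passive.**

We show that Theorem 3.3 fails on $X$, in the free variant with $n=2$, if passivity is replaced by (A4). Put

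$$q_c=(\lambda+1)^2,\qquad p_c=-3\lambda-4,\qquad s=(\lambda+2)^3,\qquad E=sq_c^2 .$$

Then $\lambda+4-p_c/q_c=s/q_c$. The argument of $E(\mathrm i\omega)$ increases from $-7\pi/2$ to $7\pi/2$. Let $\omega_k=-\omega_{-k}$ be the point at which it equals $k\pi$, for $k=-3,\dots,3$. Define

$$c_k=\prod_{l\ne k}(\omega_k-\omega_l)^{-1},\qquad m_k=-\frac{c_k\,|q_c(\mathrm i\omega_k)|^6}{E(\mathrm i\omega_k)} .$$

The signs of $c_k$ and $E(\mathrm i\omega_k)$ are $(-1)^{k+1}$ and $(-1)^k$, so $m_k=m_{-k}>0$. A sixth divided difference annihilates every polynomial $R$ of degree at most five. Hence

$$\sum_km_k\left[\overline{\left(\frac s{q_c}\right)}\,\frac R{q_c^3}\right]_{\lambda=\mathrm i\omega_k}=-\sum_kc_kR(\mathrm i\omega_k)=0. \tag{14}$$

Consider on $X$, with $N=(p_1,p_2)^{\mathrm T}$, the function

$$F_\infty=\sum_km_k\left[\,\left|\frac{p_1}q-\lambda-4\right|^2+\left|\frac{p_2}q\right|^2\,\right]_{\lambda=\mathrm i\omega_k}.$$

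At the point $x_c=(q_c,(p_c,0)^{\mathrm T})$, all first and second parameter derivatives of $p_1/q$ have the form $R/q_c^3$ with $\deg R\le5$. By (14), the gradient of $F_\infty$ vanishes there, and its Hessian is the quadratic form

$$2\sum_km_k\left[\,\left|\frac{\dot p_1q_c-p_c\dot q}{q_c^2}\right|^2+\left|\frac{\dot p_2}{q_c}\right|^2\,\right]_{\lambda=\mathrm i\omega_k}.$$

This form is positive definite, because there are seven nodes and $p_c$, $q_c$ are coprime. So $x_c$ is a strict local minimizer, with $F_\infty(x_c)>0$.

Now take

$$\alpha=0,\qquad v(t)=\sum_k\sqrt{m_k}\,e^{\mathrm i\omega_kt},\qquad H_*=\frac{(\lambda+4,\ \varepsilon)^{\mathrm T}}{(1+\varepsilon\lambda)^2},\quad\varepsilon>0 .$$

The input is real, and by (2) the function $H_*$ comes from a stable controllable pair. If first $T\to\infty$ and then $\varepsilon\to0$, the function $2F/T$ tends to $F_\infty$ uniformly on a small closed ball around $x_c$. For small $\varepsilon$ and large $T$, therefore, $F$ has a stable local minimizer on $X$ with $F>0$.
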